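# The Santa Fe Bar Problem and Diophantine Approximation: How Long Multiplicative Updating Takes to Reach Equilibrium

Claude

*Autonomous unpublished manuscript*

**Keywords:** repeated games, multiplicative weights, congestion, convergence time, reinforced urns, irrationality exponent

## Abstract

This paper studies how long $N$ identical players take to reach equilibrium in the Santa Fe (El Farol) bar problem. Each runs multiplicative weights with full information, equal initial weights and a common fixed learning rate. Play ends almost surely with a fixed set of regulars filling the bar. When the capacity is a fixed fraction $\gamma$ of the population, the time required depends on the arithmetic of $\alpha$, the value of an uncrowded evening.

For rational $\alpha$ the time is $e^{(\Lambda+o(1))N}$, where $\Lambda$ is explicit and is positive for all but countably many $\gamma$. For almost every $\alpha$, and every algebraic irrational, it is linear in $N$, with a limit law that does not depend on $\alpha$. For any irrational $\alpha$ and almost every $\gamma$, the upper growth exponent of the median time is exactly $\max\{1,(\mu-1)/2\}$, where $\mu$ is the irrationality exponent of $\alpha$.

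## 1 Introduction

In the Santa Fe bar problem of Arthur [2], a population must share a resource without communicating. We use the payoffs of Greenwald, Mishra and Parikh [7]:

> *Each night, each of $N$ players goes to a bar with $c$ seats or stays at home. Home is worth $0$. The bar is worth $\alpha\in(0,1)$ if at most $c$ players come, and $\alpha-1$ otherwise.*

Those authors proposed that simple learning can replace pricing in such problems. In their simulations, multiplicative updating kept attendance near capacity, and every player attended about a fraction $c/N$ of the time. They left open the problem of proving convergence to equilibrium. Their intended application was to agents on the Internet, so it also matters how the time to converge grows with $N$.

The game looks as easy as a congestion game can be. It is symmetric, each player has two actions, and every profile with exactly $c$ attendees is a strict Nash equilibrium. Any sequence of unilateral improvements reaches one within $N$ steps.

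Consider, however, what the learners see. If attendance is below $c$, everyone learns that going would have paid. If it is above $c$, everyone learns that it would not. Players receive different lessons only when attendance is *exactly* $c$. Until that happens, they all hold the same cumulative payoff, which after $t$ nights equals $t\alpha$ modulo 1.

In a large population, attendance $c$ is unlikely unless this number falls in a window of width about $N^{-1/2}$. Thus the players can begin to coordinate only when a rotation of the circle hits a small target. A rational rotation usually misses it. An irrational rotation hits it after a delay that depends on how well $\alpha$ is approximated by rationals.

### 1.1 Overview

Section 2 develops the theory. We first show that play almost surely settles on a pure equilibrium at a finite time $T$. We then fix the learning parameter $\beta>0$, put $c=\lfloor\gamma N\rfloor$ with $0<\gamma<1$, and let $N\to\infty$. The main results are as follows.

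- **Rational values (Theorem 2.2).** The ratio $\ln(1+T)/N$ converges in probability to an explicit constant. The constant is positive for all but countably many $\gamma$. If $\beta$ is rational, it is positive for every $\gamma\ne1/2$.
- **Typical values (Theorem 2.3).** If $\alpha$ is irrational and its continued fraction denominators satisfy $q_{i+1}=o(q_i^2)$, then $T/N$ converges in law to a sum of independent exponential variables. The limit does not involve $\alpha$.
- **All irrational values (Theorem 2.4).** For almost every $\gamma$, the median $M_N$ of $T$ satisfies $\limsup \ln M_N/\ln N=\max\{1,(\mu(\alpha)-1)/2\}$. Moreover, $M_N=O(N)$ if and only if $q_{i+1}=O(q_i^2)$.

The rotation explains the lower bounds. The upper bounds require showing that a polylogarithmic number of nights with attendance exactly $c$ separates the whole population. This rests on a supermartingale and a Harnack-type inequality for a reinforced urn. Section 3 describes play before equilibrium and draws consequences for design.

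Eventual sorting is to be expected from earlier work. Duffy and Hopkins [5] proved it for reinforcement learning and stochastic fictitious play in market entry games, and Whitehead [17] treated reinforcement learning in the bar problem. Marsili, Challet and Zecchina [13] identified the importance of a player's accounting for her own impact. Kleinberg, Piliouras and Tardos [11] showed that multiplicative updating with small steps favors pure equilibria in congestion games.

The closest work on our process is by d'Andrea, Gensbittel and Renault [4], who study fixed learning rates and realized actions in general games. They prove that the probability of playing a strict equilibrium tends to 0 or 1, and they prove convergence in strong coordination games. The closest work on time scales is by Perepelitsa [14], who estimates sorting times in market entry games through a continuum approximation with small updates. In that limit the arithmetic disappears.

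Other obstacles to learning are known. Chotibut et al. [3] find chaos in deterministic multiplicative dynamics with large populations. Anagnostides et al. [1] construct potential games in which regularized learning takes exponential time. Here the game is elementary and convergence is certain, yet an arbitrarily small change in one payoff changes the growth of the convergence time from exponential to linear. I know of no earlier result that ties the time to reach equilibrium to the Diophantine type of a payoff.

Three ingredients of the proofs are borrowed. The map $R$ below is the first-order sigma-delta modulator, whose relation to rotations is classical [6]. The urn draws by Hájek's rejective sampling [8]. Lemma 2.4 uses the preservation of monotone likelihood ratios, familiar from total positivity [10].

## 2 Theoretical Implications

This section separates the learning process into a noisy rotation and an urn. We analyze each part and then combine them.

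### 2.1 Formalization

Let $1\le c\le N-1$. On night $t=0,1,\dots$, let $s_n^t\in\{0,1\}$ indicate whether player $n$ attends, and let $s^t=\sum_n s_n^t$. Write
$$\theta=1+\beta,\qquad \eta=\ln\theta,\qquad \sigma(x)=\frac{\theta^x}{1+\theta^x},\qquad a=\min\{\alpha,1-\alpha\}.$$

**Definition 2.1** *Under* multiplicative updating, *the players attend independently given the past, with probabilities $\sigma(\rho_n^t)$, where $\rho_n^0=0$ and*
$$\rho_n^{t+1}=\rho_n^t+\alpha-\mathbf 1\{s^t-s_n^t\ge c\}.$$

This is the informed multiplicative rule of [7], also called Hedge. As usual, the payoff of an unplayed action is what it would have earned against the others' realized actions.

**Definition 2.2** *A night is* full *if $s^t=c$. For $k\ge0$,* stage $k$ *consists of the nights after the $k$th full night, up to and including the next one; stage $0$ begins on night $0$. Its length is $\tau_k$, and $\mathcal F_k$ is the history at its start. The* sorting time *$T$ is the first night from which the set of attendees is one fixed set of size $c$ forever. The least median of $T$ is $M_N$.*

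Let $K_n^t$ count the full nights before $t$ that player $n$ attended. Checking the cases $s^t<c$, $s^t=c$ and $s^t>c$ gives
$$\rho_n^t=Z^t+K_n^t,\qquad Z^0=0,\qquad Z^{t+1}=Z^t+\alpha-\mathbf 1\{s^t\ge c\}.\tag{1}$$
The vector $K$ is constant during a stage. We call $K_n$ the *level* of player $n$.

For irrational $\alpha$, let $r_i/q_i$ be its continued fraction convergents. Its irrationality exponent is $\mu(\alpha)=1+\limsup_i \ln q_{i+1}/\ln q_i$. We write $\|x\|$ for the distance from $x$ to the nearest integer. We use three classical facts.

**(F1)** Suppose a sum $s$ of $N$ independent Bernoulli variables has integer mean $c$ and variance $V>0$. Then $c$ is a most likely value, and $\sqrt V\Pr(s=c)=(2\pi)^{-1/2}+O(V^{-1/2})$ with an absolute constant (see [15]). In particular $\Pr(s=c)\ge1/(N+1)$. Together with Chebyshev's inequality, these facts also put $\Pr(s=c)$ within absolute constant factors of $(1+V)^{-1/2}$.

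**(F2)** We have $|q_i\alpha-r_i|<1/q_{i+1}$. If $f$ has bounded variation on $\mathbb R/\mathbb Z$, then for every $x$, the sum $\sum_{t<q_i}f(x+t\alpha)$ differs from $q_i\int f$ by at most the variation of $f$ (the Denjoy–Koksma inequality [9]).

**(F3)** If $m_i$ are distinct integers, then $(m_iz)$ is equidistributed modulo 1 for almost every $z$ (Weyl's theorem [12]).

The letter $C$ denotes a large constant that may change between occurrences. In Sections 2.2 and 2.3 it depends only on $\alpha$.

### 2.2 Aggregate Dynamics

Fix a stage. Define $z$ by $\sum_n\sigma(z+K_n)=c$, and put
$$p_n=\sigma(z+K_n),\qquad V=\sum_n p_n(1-p_n),\qquad X=Z-z.$$
A superscript $(k)$ marks a value at the start of stage $k$. Thus $z^{(0)}=\log_\theta(c/(N-c))$ and $z^{(k)}-1\le z^{(k+1)}\le z^{(k)}$.

Let $P_x$ be the law of a night on which $X=x$. Changing $x$ multiplies all players' odds by the same factor, so
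$$P_x(s=j)=P_0(s=j)\,\theta^{(j-c)x}e^{-J(x)},\qquad J(x)=\ln E_0\theta^{(s-c)x}.\tag{2}$$
Here $J(0)=J'(0)=0$, and $J''(x)$ is $\eta^2$ times the variance of $s$ under $P_x$. The logarithmic derivative of $\sigma(1-\sigma)$ is at most $\eta$ in absolute value. Hence
$$\tfrac12\theta^{-|x|}\eta^2Vx^2\le J(x)\le\tfrac12\theta^{|x|}\eta^2Vx^2.\tag{3}$$
The probability of a full night is $g(x)=g(0)e^{-J(x)}$. It increases up to $x=0$ and decreases afterwards.

Call a night a *slip* if $X\ge0$ and $s<c$, or if $X<0$ and $s>c$. By (2), and because $c$ is a mode under $P_0$,
$$P_x(\text{slip})\le g(x)\min\Big\{\frac1{g(0)},\ \frac1{\theta^{|x|}-1}\Big\}.\tag{4}$$
On a night that is neither full nor a slip, $X$ moves by the map
$$R(x)=x+\alpha-\mathbf 1\{x\ge0\}.$$
This map preserves $I=[\alpha-1,\alpha)$, where it acts as rotation by $\alpha$.

Number the nights of the stage $t=0,\dots,\tau-1$, and let $X_t$ be the corresponding values of $X$. For all $t\ge 0$, let $Y_t$ be the point of $I$ congruent to $X_0+t\alpha$ modulo 1. During the stage, $X_t=Y_t$ whenever $X_t\in I$. The next lemma lets us bound $\tau$ using the deterministic sequence $Y_t$.

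**Lemma 2.1** *Given the history at the start of a stage,*
$$\mathbb E\sum_{t<\tau}g(Y_t)\le C\big(1+g(0)|X_0|\big).$$
*Moreover, $\mathbb E|X^{(k)}|\le 2+|z^{(0)}|+k(1+1/\beta)$.*

**Proof.** We have $\mathbb E\sum_{t<\tau}g(X_t)=\Pr(\tau<\infty)\le1$. By (4), the expected number of slips is at most $1/g(0)$. The expected number with $|X|\ge1$ is at most $1/\beta$.

Let $d(x)$ be the number of iterations of $R$ needed to bring $x$ into $I$. Then $d(x)\le1+|x|/a$, and a slip increases $d$ by at most $1+1/a$. Any other night that is not full decreases $d$ by one, or leaves it at zero. Hence the number of nights with $X_t\notin I$ is at most
$$1+d(X_0)+(2+1/a)\cdot\#\{\text{slips}\}.$$
Each such night contributes at most $g(0)$ to $\sum g(Y_t)$. On the remaining nights $g(Y_t)=g(X_t)$. This proves the first bound. Since $\inf_I g>0$, it also shows that every stage ends almost surely.

The quantity $\max\{|X|,2\}$ can increase only at a slip with $|X|\ge1$, or on passing to the next stage. In both cases it increases by at most 1. This proves the second bound. ∎

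Bounding $\inf_I g$ by (3) and (F1), we obtain for every $\alpha$
$$\mathbb E[\tau_k\mid\mathcal F_k]\le C\big(1+|X^{(k)}|\big)\sqrt N\,\exp\big(\theta\eta^2V^{(k)}/2\big).\tag{5}$$

### 2.3 Sorting

Given that a night is full, the factor $\theta^Z$ cancels from the odds. The set $S$ that ends a stage is therefore drawn among sets of size $c$ with probability proportional to $\prod_{n\in S}\theta^{K_n}$. Then $K$ becomes $K+\mathbf 1_S$. Thus the levels form a reinforced urn whose law does not depend on $\alpha$.

Let $A$ consist of $c$ players of highest level, with ties broken by index. Define
$$\Psi=\sum_{m\in A,\ n\notin A}\phi(K_m-K_n),\qquad \phi(D)=\theta^{-\max\{D,1/2\}}.$$
Also put $F=\sum_{m\in A}(1-p_m)=\sum_{n\notin A}p_n$. Since $(1-p_m)p_n\le\theta^{K_n-K_m}$,
$$V\le2F,\qquad F^2\le\sum_{m\in A,\ n\notin A}\theta^{K_n-K_m}\le\theta^{1/2}\Psi.\tag{6}$$

**Lemma 2.2** *There is $\kappa>0$, depending only on $\beta$, such that the value $\Psi'$ at the next stage satisfies*
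$$\mathbb E[\Psi'\mid K]\le\Psi-\kappa\max\big\{\min(1,\Psi),\ \mathbb E[\,|A\setminus S|^2\mid K]\big\}.$$
*For $\beta\le1$ we may take $\kappa\ge\beta^2/C$.*

**Proof.** Since $\phi$ is nonincreasing, a set of highest levels minimizes the sum defining $\Psi$ among all sets of size $c$. So we may bound $\Psi'$ using the old set $A$.

Take $m\in A$ and $n\notin A$, with $D=K_m-K_n\ge0$. The difference changes only if $S$ separates the pair, that is, contains exactly one of them. Exchanging $m$ and $n$ shows that
$$\Pr(m\in S,\,n\notin S)=\theta^D\Pr(n\in S,\,m\notin S).$$
Given separation, $\phi(D)$ is therefore multiplied in expectation by
$$\frac{1+\theta^{-1/2}}2\quad(D=0),\qquad \frac{1+\theta^{1/2}}{1+\theta}\quad(D=1),\qquad \frac{\theta^{D-1}+\theta}{1+\theta^D}\le\frac{2\theta}{1+\theta^2}\quad(D\ge2).$$
These factors are at most $1-\kappa_0$ for some $\kappa_0>0$, with $\kappa_0\ge\beta^2/C$ when $\beta\le1$. The expected decrease is thus at least $\kappa_0\sum\phi(D)\Pr(\text{separation})$.

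This sum is at least $\Psi\Pr(S=A)$. It is also at least
$$\theta^{-1/2}\sum\Pr(n\in S,\,m\notin S)=\theta^{-1/2}\,\mathbb E|A\setminus S|^2\ge\theta^{-1/2}\Pr(S\ne A).$$
Take $\kappa=\kappa_0\theta^{-1/2}/2$. ∎

Both $\Psi^{(k)}$ and $\min(1,\Psi^{(k)})$ are therefore supermartingales. Summing the inequality of the lemma gives, for $l<k$,
$$\mathbb E\min(1,\Psi^{(k)})\le\frac{\mathbb E\Psi^{(l)}}{\kappa(k-l)}.\tag{7}$$

Once $\Psi$ is small, play is likely to lock in. The next lemma quantifies the observation in [4] that a strict equilibrium can be played forever.

**Lemma 2.3** *Suppose that $\theta^{1/2}\Psi\le\epsilon^2\le1$ at the start of a night. With probability at least $1-3\theta\epsilon/(1-\theta^{-a})$, sorting occurs within a further*
$$1+\big(\log_\theta(N/\epsilon)+\max_n|\rho_n|\big)/a$$
*nights.*

**Proof.** Put $G^+=\sum_{m\in A}\theta^{-\rho_m}$ and $G^-=\sum_{n\notin A}\theta^{\rho_n}$. These bound, respectively, the probability that a member of $A$ is absent and the probability that an outsider attends. By (6), $G^+G^-\le\epsilon^2$. Assume $G^-\le\epsilon$. The other case is symmetric, exchanging attendance with absence and $\alpha$ with $1-\alpha$.

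While no outsider attends, $G^+$ is multiplied by $\theta^{-\alpha}$ each night, and $G^+G^-$ does not increase. Let $h\ge0$ be least with $\theta^{-\alpha h}G^+\le\epsilon$. It obeys the stated bound. On night $t<h$, provided no outsider has yet attended, $G^-\le\epsilon\theta^{-\alpha(h-1-t)}$. So an outsider attends before night $h$ with probability at most $\epsilon/(1-\theta^{-a})$.

Otherwise, on night $h$ we have $G^+\le\epsilon$ and $G^-\le\theta\epsilon$. From then on, each night attended by exactly $A$ multiplies both by at most $\theta^{-a}$. Summing the failure probabilities completes the proof. ∎

**Theorem 2.1** *For all $N,c,\alpha,\beta$, the sorting time is almost surely finite, and the mixed strategies converge to a pure Nash equilibrium. If $\beta\le1$, then*
$$M_N\le C(N/\beta)^9e^{\beta^2N/4}.$$

**Proof.** By (7), $\Psi^{(k)}\to0$ in probability. Lemma 2.3, with $\epsilon\to0$, gives $T<\infty$ almost surely. After $T$ the regulars' scores tend to $+\infty$ and the others' to $-\infty$.

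For the bound, choose $\epsilon=\beta/C$ so that Lemma 2.3 fails with probability at most $1/10$. By (7) and $\Psi^{(0)}\le N^2$, its hypothesis holds with probability at least $9/10$ at stage $k=\lceil CN^2\beta^{-4}\rceil$. Lemma 2.1 gives $\mathbb E|X^{(j)}|\le Ck/\beta$ for $j\le k$. By (5) and $V\le N/4$, the first $k$ stages have expected total length at most $Ck^2\beta^{-1}\sqrt N e^{\beta^2N/4}$. At the start of stage $k$,
$$\max_n|\rho_n|\le|X^{(k)}|+|z^{(0)}|+2k.\tag{8}$$
So the further wait in Lemma 2.3 has mean at most $Ck/\beta$. Apply Markov's inequality. ∎

### 2.4 Large Populations

From now on $\beta>0$ and $\gamma\in(0,1)$ are fixed, $c=\lfloor\gamma N\rfloor$, $N$ is large, and $L=\ln N$. Constants may depend on $\alpha,\beta,\gamma$.

The preceding proof allows order $N^2$ stages, which is too many. To improve it, we study the distribution of levels. For a measure $\nu$ on $\mathbb Z$, put
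$$(\mathcal P_z\nu)(j)=\nu(j)\big(1-\sigma(z+j)\big)+\nu(j-1)\,\sigma(z+j-1).$$
This linear map preserves positivity and total mass.

**Definition 2.3** *Let $\nu_0$ be the unit mass at $0$. Define $z_k$, $v_k$ and $\nu_{k+1}$ recursively by*
$$\sum_j\nu_k(j)\sigma(z_k+j)=\gamma,\qquad v_k=\sum_j\nu_k(j)\sigma(z_k+j)\big(1-\sigma(z_k+j)\big),\qquad \nu_{k+1}=\mathcal P_{z_k}\nu_k.$$

These quantities depend only on $\beta$ and $\gamma$.

The urn can stall if the last seat is contested at the thin edge of a large cluster of players. The following key lemma limits how steep such an edge can be.

**Lemma 2.4** *Let $\nu$ be obtained from the unit mass at $0$ by any finite sequence of maps $\mathcal P_z$, with arbitrary real parameters. Then for all $i,j$,*
$$(1-\theta^{-1})\,\min\big\{\nu((-\infty,i]),\ \nu([i,\infty))\big\}\,\nu(j)\le\theta^{|i-j|}\nu(i).$$

**Proof.** First let $j\le i$. We may assume $j\ge0$. Apply the same maps to the measure $\omega(l)=\theta^{-l}\mathbf 1\{l\ge0\}$, whose total mass is $(1-\theta^{-1})^{-1}$. We claim that two properties persist.

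First, $W(l)=\theta^l\omega(l)$ is nondecreasing. With $u=\theta^{z+l}$, its new value is
$$\frac{W(l)}{1+u}+\frac{u\,W(l-1)}{1+u/\theta}.$$
This is a weighted average of $W(l-1)$ and $W(l)$, multiplied by $1/(1+u)+u/(1+u/\theta)$. The average is nonnegative and nondecreasing in $l$. The multiplier is also nondecreasing, since its derivative in $u$ is $(1+u/\theta)^{-2}-(1+u)^{-2}>0$.

Second, $\chi(l)=\nu(l)/\omega(l)$ is nonincreasing on $l\ge0$, with $\chi(0)=1$. Indeed, a step leaves $\chi(0)$ unchanged and replaces each later $\chi(l)$ by a weighted average of $\chi(l-1)$ and $\chi(l)$.

It follows that $\nu([i,\infty))\le\chi(i)/(1-\theta^{-1})$ and
$$\nu(i)=\chi(i)\omega(i)\ge\chi(i)\theta^{j-i}\omega(j)\ge\chi(i)\theta^{j-i}\nu(j).$$
This proves the case $j\le i$.

For $j\ge i$, count absences instead of attendances. After $k$ steps, an absence count $y$ increases with probability $\sigma(-z-k+y)$. This is a recursion of the same form, so the first case applies. ∎

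**Lemma 2.5** *For fixed $k$, the empirical distribution of levels in stage $k$ converges in probability to $\nu_k$. Likewise $z^{(k)}\to z_k$ and $V^{(k)}/N\to v_k$ in probability. Moreover, for all $k$,*
$$\mathbb E\Psi^{(k)}\le CN^2e^{-k^{1/3}/C}+2L^{30}.$$

**Proof.** Let $N_k(j)$ be the number of players at level $j$ in stage $k$.

*Step 1: approximation.* A binomial variable with variance $v$ is within $L^{-4}v+3L^5$ of its mean, except with probability at most $2N^{-5}$. This follows from Bernstein's inequality and $\sqrt{10vL}\le L^{-4}v+\frac52L^5$.

The set $S$ has the law of independent attendance with probabilities $p_n$, conditioned on an event of probability at least $1/(N+1)$. Hence, except with probability at most $N^{-2}$, the binomial estimate holds for the number of members of $S$ at every level, in every stage $k\le L^4$. Since the variance is at most both the mean number present and the mean number absent, this gives
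$$\big|N_{k+1}(j)-(\mathcal P_{z^{(k)}}N_k)(j)\big|\le L^{-4}(\mathcal P_{z^{(k)}}N_k)(j)+6L^5\qquad(0\le j\le k+1).\tag{9}$$
For fixed $k$, the convergence assertions follow by induction, because the root of the strictly increasing equation for $z$ depends continuously on the distribution of levels.

Let $\hat\nu_k=\mathcal P_{z^{(k-1)}}\cdots\mathcal P_{z^{(0)}}\nu_0$. Iterate (9), using positivity and preservation of mass. For $k\le L^4$ we obtain
$$\tfrac13N\hat\nu_k-e_k\le N_k\le3N\hat\nu_k+e_k,$$
where $e_k\ge0$ has total mass at most $CL^{13}$.

Put $\gamma_0=\min\{\gamma,1-\gamma\}/3$. Call a level $i$ *central* if at least $\gamma_0N$ players are at or below it, and at least $\gamma_0N$ are at or above it. Both tails of $\hat\nu_k$ at such a level have mass at least $\gamma_0/4$. Lemma 2.4 therefore gives, for central $i$ and all $j$,
$$N_k(j)\le C\theta^{|i-j|}\big(N_k(i)+L^{13}\big).\tag{10}$$

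*Step 2: a bound on $\Psi$.* Suppose (10) holds. Let $b$ be the lowest level in $A$, and let $U=F+L^{13}\le N$. We claim that
$$N_k(j)\le C\theta^{|j-b|}U\quad\text{for all }j.\tag{11}$$

If $z+b\ge0$, each outsider at level $b$ or $b-1$ contributes at least $1/(1+\theta)$ to $F$. If $b-1$ is central, (11) follows from (10). If it is not, at least $\gamma_0N$ outsiders are at level $b$. Then $F\ge N/C$, and (11) is trivial.

If $z+b<0$, each member of $A$ at level $b$ or $b+1$ contributes at least $1/(1+\theta)$ to $F$. Either $b+1$ is central, or at least $\gamma_0N$ members of $A$ are at level $b$. Again (11) follows.

Consequently
$$\sqrt\Psi\le\sum_jN_k(j)\theta^{-|j-b|}\le\sum_j\min\{CU,N\theta^{-|j-b|}\}\le CU\ln(eN/U).\tag{12}$$

*Step 3: decay.* Suppose also that $\Psi\ge L^{30}$. By (12), $U\ge L^{14}/C$, so $F\ge U/2$. Chernoff's bound, with the same conditioning as in Step 1, gives
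$$\Pr(|A\setminus S|<F/2\mid K)\le(N+1)e^{-F/8}\le\tfrac12.$$
By Lemma 2.2, the expected decrease of $\Psi$ is at least $U^2/C$.

Write $\psi=\Psi/N^2$. Inequality (12) implies $\psi\le CU/N$, and hence $\ln(eN/U)\le C\ln(e/\psi)$. Using (12) again, the expected decrease of $\psi$ is at least $f(\psi)/C$, where $f(x)=x/\ln^2(e/x)$. With $f(0)=0$, this function is convex on $[0,1]$.

Let $k'$ be the first stage at whose start either $\Psi<L^{30}$ or an earlier binomial estimate has failed. Put $u_k=\mathbb E[\psi^{(k)}\mathbf 1\{k<k'\}]$. Jensen's inequality gives $u_{k+1}\le u_k-f(u_k)/C$ for $k\le L^4$. While $u_k>0$, the quantity $\ln^3(e/u_k)$ therefore grows by at least $1/C$ per step. Hence $u_k\le Ce^{-k^{1/3}/C}$.

By optional stopping, for $k\le L^4$,
$$\mathbb E\Psi^{(k)}\le\mathbb E\Psi^{(k\wedge k')}\le N^2u_k+L^{30}+1.$$
At $k=\lfloor L^4\rfloor$ the first term is $o(1)$. The supermartingale property covers larger $k$. ∎

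By (6), and then by letting $N\to\infty$,
$$\mathbb EV^{(k)}\le CNe^{-k^{1/3}/C}+CL^{15},\qquad v_k\le Ce^{-k^{1/3}/C}.\tag{13}$$

**Lemma 2.6** *Let $k^*=\lceil L^{31}\rceil$. With probability tending to one,*
$$\Big|T-\sum_{k<k^*}\tau_k\Big|\le L^{32}.$$

**Proof.** Every night that is not full precedes $T$, so $T\ge\sum_k(\tau_k-1)$. For the other direction, (7) with $l=\lfloor L^4\rfloor$ and Lemma 2.5 give $\mathbb E\min(1,\Psi^{(k^*)})\le C/L$. Apply Lemma 2.3 at stage $k^*$ with $\epsilon=L^{-1/4}$. Its hypothesis and its conclusion hold with probability tending to one. By (8) and Lemma 2.1, its bound on the further wait has mean at most $CL^{31}$. ∎

### 2.5 Rational Values

When $\alpha$ is rational, $Z$ is confined to a lattice. A stage whose root $z_k$ misses the lattice can end only through a large deviation. Write $\mathrm{KL}(p\,\|\,p')$ for the relative entropy of Bernoulli laws.

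**Theorem 2.2** *Fix $\beta>0$ and $\gamma\in(0,1)$, and let $\alpha=r/q$ in lowest terms. Then, in probability,*
$$\frac{\ln(1+T)}N\longrightarrow\Lambda=\max_{k\ge0}\Lambda_k,\qquad \Lambda_k=\min_{y\in q^{-1}\mathbb Z}\ \sum_j\nu_k(j)\,\mathrm{KL}\big(\sigma(z_k+j)\,\|\,\sigma(y+j)\big).$$
*We have $\Lambda>0$ whenever $\log_\theta(\gamma/(1-\gamma))\notin q^{-1}\mathbb Z$. If $\beta$ is rational, then $\Lambda=0$ if and only if $\gamma=1/2$ and $q$ is even.*

**Proof.** Fix $k$. Let $g_*$ be the maximum of $g$ on the lattice $q^{-1}\mathbb Z-z^{(k)}$, which contains every $X_t$ of the stage. Direct calculation gives
$$J(x)=\sum_n\mathrm{KL}\big(p_n\,\|\,\sigma(z+x+K_n)\big).$$
Thus Lemma 2.5 and (F1) imply $-N^{-1}\ln g_*\to\Lambda_k$ in probability.

Clearly $\Pr(\tau_k\le h\mid\mathcal F_k)\le hg_*$. On the other hand, the maximum is attained in $[-1/q,1/q)\subseteq I$, at a point that $Y_t$ visits once every $q$ nights. Lemma 2.1 gives
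$$\mathbb E[\tau_k\mid\mathcal F_k]\le C(1+|X^{(k)}|)/g_*.$$
Hence $N^{-1}\ln\tau_k\to\Lambda_k$ in probability. Also $\Lambda_k\le\theta\eta^2v_k/2\to0$ by (3) and (13), so the maximum defining $\Lambda$ exists.

Given $\epsilon>0$, the maximal inequality for $\Psi$, together with (6) and Lemma 2.5, provides a fixed $k_0$ with
$$\Pr\Big(\sup_{k\ge k_0}V^{(k)}>\epsilon N\Big)\le\epsilon+o(1).$$
By (5), the stages $k<k^*$ with $V^{(k)}\le\epsilon N$ have expected total length at most $e^{C\epsilon N+o(N)}$. Lemma 2.6 now yields the limit.

We have $\Lambda=0$ exactly when every $z_k$ belongs to $q^{-1}\mathbb Z$. Since $z_0=\log_\theta(\gamma/(1-\gamma))$, the first positivity claim follows. If $\gamma=1/2$, then by induction $\nu_k$ is symmetric about $k/2$ and $z_k=-k/2$. In this case $\Lambda=0$ exactly when $q$ is even.

Finally, suppose that $\beta$ is rational, $\gamma\ne1/2$, and both $z_0$ and $z_1$ are rational. The equation for $z_1$ implies $z_0-1<z_1<z_0$, and it can be written
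$$\theta^{z_1}+\theta^{2z_1+1}=\theta^{z_0}+\theta^{z_0+z_1}.\tag{14}$$
Take a prime dividing the numerator of $\theta$, and extend its valuation to a number field containing these four terms. Their valuations are a common positive multiple of their exponents. So the least exponent must occur at least twice.

If two exponents on opposite sides agree, the remaining two also agree. This forces $z_1=z_0$ or $z_0=0$, and both are excluded. If the two on the left agree, then $z_1=-1$, and $z_0+z_1$ is the unique least exponent. If the two on the right agree, then $z_1=0$, and $z_1$ is the unique least exponent. Each case is a contradiction, so $\Lambda>0$. ∎

### 2.6 Irrational Values

Let $Q(x)$ be the least denominator $q_i$ with $q_i\ge x$. It controls how long the rotation can avoid a window of width about $1/x$.

**Lemma 2.7** *For irrational $\alpha$,*
$$\mathbb E[\tau_k\mid\mathcal F_k]\le Q\big(C\sqrt{1+V^{(k)}}\big)+C\big(1+V^{(k)}\big)+C\sqrt N\,|X^{(k)}|.$$

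**Proof.** Regard $g|_I$ as a function on the circle. Its variation is at most $2g(0)$. By (3), $\int_Ig\ge g(0)/(C_1\sqrt{1+V})$ for a constant $C_1$. Take $q=Q(4C_1\sqrt{1+V})$. By (F2) and (F1), any $q$ consecutive values of $g(Y_t)$ sum to at least
$$\frac q2\int_Ig\ \ge\ \frac q{C(1+V)}.$$
The stage contains at least $\tau/q-1$ complete blocks. Apply Lemma 2.1 and $(1+V)g(0)\le C\sqrt N$. ∎

If $q_{i+1}=O(q_i^2)$, then $Q(x)\le Cx^2$ for $x\ge1$. In that case Lemma 2.7, Lemma 2.1 and (13) give, for each fixed $k_0\ge0$,
$$\mathbb E\sum_{k_0\le k<k^*}\tau_k\le CN\sum_{k\ge k_0}e^{-k^{1/3}/C}+o(N).\tag{15}$$

**Theorem 2.3** *Fix $\beta>0$ and $\gamma\in(0,1)$. If $\alpha$ is irrational and $q_{i+1}=o(q_i^2)$, then, in law,*
$$\frac TN\longrightarrow\ln(1+\beta)\sum_{k\ge0}v_k\,\xi_k,$$
*where the $\xi_k$ are independent exponential variables of mean one. The limit is almost surely positive and finite.*

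**Proof.** By Lemma 2.6, (13) and (15), it suffices to show, for each fixed $k$ and $u>0$, that
$$\Pr(\tau_k>uN\mid\mathcal F_k)\to e^{-u/(\eta v_k)}$$
in probability. This also gives the independence. By Lemmas 2.1 and 2.5, we may consider a sequence of starting states with $X_0$ bounded and $V/N\to v_k>0$. Put $h=\lfloor uN\rfloor$.

By (3) and (F1), $\int_Ig\sim1/(\eta V)$. Since $Q(x)=o(x^2)$, there are convergent denominators $q=q(N)$ with $q/\sqrt N\to\infty$ and $q/N\to0$. For these, the error $2g(0)$ in (F2) is $o(q\int_Ig)$. Summing over blocks gives
$$\sum_{t<h}g(Y_t)\to\frac u{\eta v_k}.\tag{16}$$

We next compare $X_t$ with $Y_t$. Outside $I$ we have $|x|\ge a$, so $g(x)\le e^{-N/C}$. Thus throughout the stage
$$g(X_t)\le g(Y_t)+e^{-N/C}.\tag{17}$$

By (3) and (4), except with probability $o(1)$, every slip in the first $h$ nights of the stage has $|X|<N^{-1/3}$. Then no slip occurs outside $I$. A night with $X_t\ne Y_t$ is therefore among the first $d(X_0)$, or comes $j$ nights after a slip, where $1\le j\le1+1/a$.

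The first kind contributes $O(N^{-1/2})$ to (16). For the second kind, $|Y_t|\ge\|j\alpha\|-N^{-1/3}$. Since $\alpha$ is irrational, this gives $g(Y_t)\le e^{-N/C}$. Hence, on $\{\tau>h\}$ and outside an event of probability $o(1)$,
$$\sum_{t<h}g(X_t)=\frac u{\eta v_k}+o(1).$$

Conditioning one night at a time shows that
$$\mathbb E\Big[\mathbf 1\{\tau>h\}\prod_{t<h}\big(1-g(X_t)\big)^{-1}\Big]=1.$$
The integrand is uniformly bounded, by (16), (17) and $g(0)\to0$. It follows that $\Pr(\tau>h)\,e^{u/(\eta v_k)}\to1$. ∎

The hypothesis holds whenever $\mu(\alpha)<3$. It therefore holds for almost every $\alpha$, and for every algebraic irrational by Roth's theorem that such numbers have $\mu=2$ [16]. The next theorem shows that 3 is the true threshold.

**Theorem 2.4** *Fix $\beta>0$ and any irrational $\alpha\in(0,1)$. For almost every $\gamma\in(0,1)$,*
$$\limsup_{N\to\infty}\frac{\ln M_N}{\ln N}=\max\Big\{1,\ \frac{\mu(\alpha)-1}2\Big\},$$
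*and $M_N=O(N)$ if and only if $q_{i+1}=O(q_i^2)$. The upper bounds hold for every $\gamma$.*

**Proof.** *Upper bounds.* If $q_{i+1}=O(q_i^2)$, then $M_N=O(N)$ by (15) and Lemma 2.6. If $\mu<\infty$ and $\lambda>\max\{2,\mu-1\}$, then $Q(x)=O(x^\lambda)$. Lemmas 2.1, 2.6 and 2.7 give $M_N=O(L^{31}N^{\lambda/2})$.

*Lower bounds.* We use only stage 0, where $V\ge N/C$. Note that $M_N\ge h$ whenever $h$ is an integer with $\Pr(\tau_0\le h)<1/2$.

First take $N=q_i^2$. We have $\int_Ig\le C/N$ and $g(0)\le C/\sqrt N$. By (F2) and (17),
$$\Pr(\tau_0\le h)\le Ch/N+C/\sqrt N.$$
Thus $M_N\ge N/C$ along this sequence, and the upper limit is at least 1.

Next let $q=q_i$ be large, and suppose that
$$\|qz_0\|\ge\tfrac13,\qquad N\ge q^2,\qquad q\le h\le q_{i+1}/12.$$
We claim that
$$\Pr(\tau_0\le h)\le C\,\frac h{q^2}\,\exp\Big(-\frac N{Cq^2}\Big).\tag{18}$$
Indeed, $z^{(0)}=z_0+O(1/N)$, and during the stage
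$$qX_t\equiv tr_i-qz^{(0)}+t(q\alpha-r_i)\pmod q.$$
For $t<h$ the last term is at most $1/12$ in absolute value. Hence $\|qX_t\|\ge1/5$, and the integers $\lfloor qX_t\rfloor$ are distinct modulo $q$ within any $q$ consecutive nights. By (3) and unimodality, $g(x)\le g(0)\exp(-N\|x\|^2/C)$. The sum of $g(X_t)$ over such a block is therefore at most
$$2g(0)\sum_{l\ge0}\exp\Big(-\frac{N(l+1/5)^2}{Cq^2}\Big)\le\frac Cq\exp\Big(-\frac N{Cq^2}\Big).$$
There are at most $2h/q$ blocks, which proves (18).

By (F3), along any prescribed infinite set of indices, $\|q_iz_0\|\ge1/3$ holds infinitely often for almost every $\gamma$. We use this for countably many sets.

If $\mu>3$, take a rational $\lambda\in(2,\mu-1)$ and the indices with $q_{i+1}\ge q_i^\lambda$. Set $N=\lceil q^2\ln^2q\rceil$ and $h=\lfloor q^\lambda/12\rfloor$. The bound (18) tends to zero, so the upper limit is at least $\lambda/2$. Let $\lambda$ increase to $\mu-1$.

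If $q_{i+1}/q_i^2$ is unbounded, take indices along which it tends to infinity. For a fixed integer $m$, set $N=mq^2$ and $h=mN$. The bound (18) becomes $Cm^2e^{-m/C}$, which is below $1/2$ for large $m$. Thus $\limsup M_N/N\ge m$ for every large $m$. ∎

Since $\mu$ takes every value in $[2,\infty]$, every exponent in $[1,\infty]$ occurs within this one family of games.

## 3 Practical Implications

This section asks what the players experience while they wait, and what a designer can do about the delay.

### 3.1 The Fair Phase

The simulations in [7] measured closeness to equilibrium by the distance of the mixed strategies from $c/N$. With a rational value and a large population, that distance can remain small for an exponentially long time, even though the players' incentives are far from equilibrium.

**Proposition 3.1** *Fix $\beta$ and $\gamma$, and let $\alpha=r/q$ in lowest terms, with $z_0\notin q^{-1}\mathbb Z$. There are constants $\epsilon>0$ and $t_0$ such that, with probability tending to one, the following hold throughout $t_0\le t\le e^{\epsilon N}$.*

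1. *All players use the same mixed strategy. It has period $q$ and lies within $\beta/4$ of $\gamma$.*
2. *On every night, every player could gain at least $\epsilon$ in expectation by deviating.*
3. *Each player's expected nightly payoff, averaged over a period, is at most $-\epsilon$.*

**Proof.** In stage 0, $|X|$ is bounded away from zero. By (3) and (4), a night is full or a slip with probability at most $e^{-N/C}$. So for small $\epsilon$, with probability tending to one, neither occurs up to night $e^{\epsilon N}$.

Then $Z$ follows the map $Z\mapsto Z+\alpha-\mathbf 1\{Z>z_0\}$. After boundedly many nights it cycles through the $q$ lattice points of $z_0+I$. Since $\sigma(z_0)=\gamma$ and $\sigma'\le\beta/4$, the first assertion follows.

By the law of large numbers, going pays $\alpha-o(1)$ in expectation when $Z<z_0$, and $\alpha-1+o(1)$ when $Z>z_0$. Each action has probability bounded away from zero, which gives the second assertion.

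Exactly $r$ points of the cycle lie above $z_0$. Let $\bar p_+$ and $\bar p_-$ be the averages of $\sigma$ over the points above and below $z_0$. The average payoff is $-\alpha(1-\alpha)(\bar p_+-\bar p_-)+o(1)$, and $\bar p_+>\bar p_-$. ∎

During this phase the players are treated equally, but they would all do better by staying at home. An observer could predict every crowded night. When sorting finally occurs, the bar is used efficiently and $N-c$ players never attend again.

### 3.2 Other Algorithms and Remedies

The exponential delay does not require the players to use the same rule. The next bound allows unequal learning rates, unequal initial weights and other regularizers.

**Proposition 3.2** *Let $\alpha=r/q$. Suppose player $n$ attends with probability $f_n(\rho_n^t)$, for arbitrary functions $f_n:\mathbb R\to[0,1]$. If $|\sum_nf_n(y)-c|\ge\epsilon N$ for every $y\in q^{-1}\mathbb Z$, then a pure equilibrium is played in the first $h$ nights with probability at most $he^{-2\epsilon^2N}$.*

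**Proof.** The pure equilibria are exactly the profiles with attendance $c$. Until one is played, all scores equal a common point of $q^{-1}\mathbb Z$. Apply Hoeffding's inequality on each night and sum. ∎

For example, take multiplicative updating with $\alpha=1/2$, $\beta=1$, $N=100{,}000$ and $c=60{,}000$. The attainable attendance probabilities nearest to $0.6$ are $2-\sqrt2$ and $2/3$. The chance of filling the bar exactly, even once in $10^{15}$ nights, is below one percent.

The theory suggests two remedies. A designer who knows $N$ can set $\beta=N^{-1/2}$. By Theorem 2.1, the median sorting time is then polynomial for every fixed $\alpha$. Alternatively, she can impose an arbitrarily small cover charge that turns $\alpha$ into a quadratic irrational. By Theorem 2.3, the sorting time is then asymptotically linear for every fixed $\beta$ and $\gamma$. The limit law does not depend on the charge, although the population size at which it becomes accurate may.

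The informed simulations of [7] used $N=100$ and $\beta=0.01$, so $\beta^2N$ was too small for the arithmetic to show. Theorem 2.1 nevertheless implies that, under the rule of Definition 2.1, fairness at those parameters is temporary.

## 4 Conclusion

For identical, fully informed players, multiplicative updating does converge to equilibrium in the one-bar problem. This answers the informed multiplicative case of the question in [7], although the limit is a pure equilibrium rather than the fair mixed one suggested by simulation. At a fixed learning rate, the time required can be linear, exponential, or polynomial with any upper exponent above one, according to the arithmetic of a single payoff.

The results do not cover additive updating, bandit feedback or several bars. With several bars there is a cumulative payoff for each, and it is natural to ask whether simultaneous Diophantine approximation then governs the time to equilibrium.
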